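# Deterring Performance Manipulation: Arbitrary Prize Effects and NP-Hardness in Winner-Take-All Contests

Claude

*Autonomous unpublished manuscript*

## Abstract

*Performance manipulation* is a response to competition that adds mechanistic effort but no creative effort. Qiu, Yu and Xu (2026) propose steeper prizes as the remedy and leave the optimal prize open. We prove limits on both, under their assumptions and with a single prize, linear effort cost and lognormal noise. Given two disjoint compact sets of positive prizes, we construct a contest in which no type manipulates at prizes in the first set, while 99% of types manipulate at prizes in the second. This holds in every symmetric pure-strategy equilibrium. The two outcomes can alternate $2^d$ times in a contest of size polynomial in $d$. It is NP-hard to approximate, within any constant factor, the least winner-take-all prize that deters manipulation or the largest profit from a winner-take-all prize. The deterrence results also hold for two players, with a positive share in place of 99%. The constructions are worst-case: they concern exact equilibria and use exponentially small payoff differences.

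***Keywords—*** contests, performance manipulation, prize design, discouragement, computational complexity

## 1 Introduction

AI tools make it cheap to raise a score by routine work. The host of a machine learning competition or a hiring contest would rather pay for expertise, and her most direct instrument is the prize. Qiu, Yu and Xu (2026), henceforth QYX, model this problem by letting privately informed players divide their effort between creation and mechanization. Their Proposition 4 and Corollary 5 state that widening the gaps between prizes raises every type's performance and shrinks the set of manipulators. They leave open the tradeoff between budget and performance, and the profit-maximizing reward. This paper asks how much can be said about the right prize in their model.

We work in a simple special case. There is one prize, effort has linear cost, and performance is lognormal. The principal chooses a single number.

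Our first result is that this number can affect manipulation in an arbitrary way. Pick any prizes at which no type should manipulate, and any others at which almost all types should. If the two sets are compact and disjoint, some production functions, noise level and number of players deliver that pattern in every symmetric pure-strategy equilibrium. In particular, doubling the prize can take the share of manipulators from zero to 99%. The two monotonicity statements above therefore need further assumptions.

One might still hope to find a good prize by computation. Our second result rules this out unless P = NP. A contest of polynomial size can read binary digits from its own prize and evaluate a given Boolean formula on them. The low types create when the formula is true and manipulate when it is false. Both the least deterring prize and the largest profit are then hard to approximate.

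The force behind these results is discouragement. We place abilities on an evenly spaced ladder. With Gaussian luck, a player's most likely way to win is to edge past rivals a fixed number of rungs above him. He creates when those rivals hold back, and gives up when they create. Each rung thus acts as a logic gate. The formula enters only through the players' production functions.

### 1.1 Literature Review

Noisy rank-order contests go back to Lazear and Rosen (1981), and Drugov and Ryvkin (2020) characterize optimal prizes for identical players. With private abilities, linear costs and no noise, output rises with every prize gap (Moldovanu and Sela, 2001). In that setting Elkind, Ghosh and Goldberg (2021) efficiently maximize the share of players above a threshold, an objective close to deterring manipulation. Golrezaei, Hajiaghayi and Shin (2026) solve a class of nonconvex design problems by reducing them to one variable. That strong rivals or sharper competition can reduce effort is well known (Brown, 2011; Fang, Noe and Strack, 2020). We show that this effect can produce arbitrary and computationally intractable responses to a prize.

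On complexity, He et al. (2024) prove that deciding the existence of a pure equilibrium in Tullock contests with heterogeneous elasticities is NP-complete. A recent preprint encodes circuits in discrete Tullock contests to prove that computing an equilibrium is PPAD-hard (arXiv:2612.35232). Deng et al. (2022) prove NP-hardness for a designer who competes with other contests. To our knowledge, no hardness result was known for choosing the size of one prize in one contest with identically distributed types.

Hardness with a single decision variable is known for combinatorial contracts (Dütting et al., 2021), bilevel linear and pricing problems (Sugishita and Carvalho, 2025), and contracts over polymatroids (Klimm, Lippke and Warode, 2026). Those reductions can choose a set function or a system of constraints. We cannot choose how types interact, because the ranking and the Gaussian noise determine it.

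Simulating gates with players is a standard device, as is protecting the extraction of digits by using shifted copies (Daskalakis, Goldberg and Papadimitriou, 2009). We borrow both ideas.

## 2 Model

There are $N\ge2$ players with independent private types $\theta$, uniform on $[0,1]$. A player chooses creative effort $a\ge0$ and mechanistic effort $b\ge0$ at cost $a+b$. His mean performance and realized performance are
$$\mu=\nu(a,\theta)+\xi(b;\gamma),\qquad s=\mu\,e^{\sigma Z-\sigma^2/2},$$
where the $Z$'s are independent standard normals. We take $\xi(b;\gamma)=\gamma\xi_0(b)$ and fix AI capability at $\gamma=2$.

**Assumption 1.** The functions $\nu(\cdot,\theta)$ and $\xi_0$ are bounded, strictly increasing, strictly concave, twice continuously differentiable, and zero at zero. Moreover, $\nu_{a\theta}>0$ and
$$\nu_a(0,0)<1<\xi'(0;2)<\nu_a(0,1).$$

An *instance* is a choice of $(N,\sigma,\nu,\xi_0)$ satisfying Assumption 1. Every instance satisfies Assumptions 1–5 of QYX. Our marginal products are piecewise rational functions. The *size* of an instance is $N$ plus the number of bits describing these functions and $\sigma^2$.

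**Prize and payoffs.** The best performer receives $R>0$. A player who wins with probability $W$ has expected payoff $RW+\mu-a-b$. In the order used by QYX, a larger $R$ gives a more skewed prize vector.

**Solution concept.** An *equilibrium* is a symmetric pure-strategy Bayesian Nash equilibrium, in which every type best responds. One exists by Proposition 1 of QYX. Stars denote equilibrium choices, and daggers denote the baseline choices made when there is no prize. Following QYX, a type *manipulates* if $a^*\le a^\dagger$ and $b^*>b^\dagger$.

**Lemma 1.** *In every equilibrium, $\mu^*>\mu^\dagger$ for all types. A type manipulates if and only if $a^*=0$. If a type does not manipulate, neither does any higher type.*

Thus the comparison with the baseline and the ordering of manipulators by type are as QYX describe. Our results concern comparisons between positive prizes.

Fix $\varepsilon\in(0,1/2)$. We consider two settings. In a **large field**, the construction chooses $N$. In a **duel**, $N=2$.

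**Definition 1.** A prize *deters* if no type manipulates in any equilibrium. In a large field, it *fails* if at least a share $1-\varepsilon$ of types manipulate in every equilibrium. In a duel, it *fails* if a positive share manipulate in every equilibrium.

## 3 Prizes and Performance Manipulation

All proofs are in the appendices.

### 3.1 Arbitrary Prize Effects

**Proposition 1 (Arbitrary patterns).** *Let $\mathcal R_+$ and $\mathcal R_-$ be disjoint compact subsets of $(0,\infty)$. In each setting, there is an instance in which every prize in $\mathcal R_+$ deters and every prize in $\mathcal R_-$ fails. The types that witness failure have strictly lower mean performance at prizes in $\mathcal R_-$ than at prizes in $\mathcal R_+$.*

Taking $\mathcal R_+=\{1\}$ and $\mathcal R_-=\{2\}$ contradicts Proposition 4 and parts 2 and 3 of Corollary 5 of QYX, under any equilibrium selection. Their argument shows that a larger prize raises a player's best response to fixed rivals. In equilibrium the rivals also move, and their response can outweigh the direct effect.

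### 3.2 Contests That Evaluate Formulas

We identify binary strings with the integers they represent. A *formula* is built from literals by binary AND and OR.

**Proposition 2 (Formulas).** *Let $\Psi$ be a formula in $d$ variables and let $\Lambda\ge2$. In each setting, one can construct an instance, in time polynomial in $d$, $|\Psi|$, $\ln\Lambda$ and $1/\varepsilon$, with the following properties.*

1. *There are prizes $R_0<R_1<\dots<R_{2^d-1}$ in $[1/2,2]$ such that $R_z$ deters if $\Psi(z)=1$ and fails if $\Psi(z)=0$.*
2. *If $\Psi$ is unsatisfiable, every prize in $(0,\Lambda]$ fails.*

Letting $\Psi$ be the last digit gives the following.

**Corollary 1.** *In each setting, with $\varepsilon$ fixed, there is an instance of size polynomial in $d$ with $2^d$ increasing prizes that alternately fail and deter.*

For intuition, consider a player on the ability ladder. To win, he needs good luck, and all rivals too strong for that luck must be absent. The logarithm of the probability of his luck is quadratic in the distance he jumps. The logarithm of the probability that the stronger rivals are absent is linear in that distance. The most likely win therefore occurs a fixed number $w$ of rungs above him. If the ladder is written in rows of length $w$, each rung responds mainly to the rung directly above it and to that rung's neighbors.

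This gives NAND gates. It does not give wire crossings, and every signal is negated once per row. We nevertheless carry out a binary search on the prize. Several copies of the digits found so far are kept on rows of alternating parity, and each copy supplies the next digit to its neighbor.

### 3.3 Implications for Contest Design

Define the principal's *profit* as the total expected gain in performance, net of the prize:
$$\Pi(R)=N\,\mathbb E[\mu^*(\theta)-\mu^\dagger(\theta)]-R,\qquad \Pi(0)=0.$$

**Proposition 3 (Hardness).**

1. *Fix $\varepsilon$ and $\Lambda\ge2$. In each setting, it is NP-hard to distinguish instances in which some prize in $[1/2,2]$ deters from instances in which every prize in $(0,\Lambda]$ fails.*
2. *When $N$ is part of the input, it is NP-hard to approximate $\sup_{R\ge0}\Pi(R)$ within any constant factor, under any equilibrium selection.*

By part 1, the infimum of the deterring prizes cannot be approximated within any constant factor in polynomial time unless P = NP. With two players, every nonconstant prize vector is a winner-take-all prize plus a fixed payment. The duel case therefore covers all reward structures that provide incentives.

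The large-field results concern only winner-take-all prizes. They leave open the complexity of maximizing profit over all prize vectors.

## 4 Conclusion

The assumptions of QYX order manipulation by type, but they do not order it by prize. Even with lognormal noise and one prize, the deterring prizes can follow any pattern, and deciding whether an affordable one exists is NP-hard.

In our instances, each responsive type has a creative project that almost breaks even without the prize. An exponentially small chance of winning then decides whether he undertakes it. The results do not suggest that typical contests behave this way, and they do not apply to approximate equilibria with a fixed tolerance. They show that a general theory of prize design for this model needs an assumption that excludes such instances. A quantitative lower bound on the curvature of production is a natural candidate.

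## Appendix A: The Ability Ladder

**Proof of Lemma 1.** The winning probability increases with $\mu$, so $b^*\ge b^\dagger>0$. Its derivative $W_\mu$ is positive at every $\mu>0$. The first-order conditions
$$(1+RW_\mu)\nu_a\le1,\qquad (1+RW_\mu)\xi'\le1$$
therefore give $\nu_a(a^*,\theta)<1$ and $\xi'(b^*;2)<1$. Hence $b^*>b^\dagger$ and $a^*\ge a^\dagger$, with $a^*=a^\dagger$ exactly when $a^*=0$.

Suppose type $\theta$ chooses $a^*>0$. By copying his efforts, a higher type earns strictly more than he does. His own payoff is at least the best payoff with $a=0$, which is the same for all types. So the higher type also creates. ∎

### A.1 Parameters

Take integers $k\ge2$, $w\ge100k^2$ and $n\ge2w$. Take an integer $D\ge C(n+\ln\Lambda+1/\varepsilon)^3$, where $C$ is a large absolute constant. Put
$$V=8w+1,\quad X=8n+1,\quad \tau=\frac1{100V},\quad \delta=e^{-D^3},\quad \langle r\rangle=e^{-D^2r}.$$

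- In a large field, let $N-1=\lceil 8VD^2n/\varepsilon\rceil$ and $\sigma=1/(DX)$.
- In a duel, let $\sigma^2=1/(2D^2X^2)$.

Each fixed polynomial in $N$, $D$ and $e^D$ that occurs below is smaller than $\langle-0.01\rangle$, and we absorb such factors into exponents. We also have
$$\delta^{1/5}\le\langle10Vn\rangle,\qquad N\langle\tau^2/2\rangle\le\tfrac14,\qquad e^D\ge\max\{\Lambda,3N\}.$$

Call $x=X\ln\mu$ a player's *position*. In a large field, players are ranked by their *scores* $x+Z/D$. In a duel only the difference of the two noises matters. There we give the player under study the score $x+Z/D$, and let his rival's score equal the rival's position.

Define $q$ by $q^{N-1}=\langle8V\rangle$. For $0\le j<n$, *rung* $j$ consists of the types in $(q^{j+1},q^j]$. Rung $n$, the *crowd*, is $[0,q^n]$. Thus
$$\Pr(\text{all rivals are on rungs}\ge j)=\langle8Vj\rangle. \tag{1}$$
In a large field the crowd has mass $q^n\ge1-\varepsilon$. In a duel it has positive mass.

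Let $t_j=8(n-j)$. The *zone* of rung $j$ is $[t_j,t_j+1]$. Define
$$B(x)=V(t_0-x)-V^2/2,\qquad B_j=B(t_j+1).$$

### A.2 Production Functions

Each rung is designated a *constant* or a *gate*. Gates have index at least $2w$, and the crowd is a gate.

A gate $j$ has a *price* $\lambda_j\in[\langle24\rangle,1]$, chosen in Appendix C. For a gate, set
$$\mu_j^-=e^{t_j/X},\qquad \mu_j^+=e^{(t_j+1)/X},\qquad \kappa_j=\frac{\lambda_j\langle B_j\rangle}{\mu_j^+-\mu_j^-}\in[\delta^{1/5},\tfrac12].$$
For a constant with value $v\in\{0,1\}$, set $\mu_j^-=\mu_j^+=e^{(t_j+v)/X}$ and $\kappa_j=0$. In both cases let
$$\alpha_j=(\mu_j^--1)/4,\qquad \beta_j=\alpha_j+(1+\kappa_j)(\mu_j^+-\mu_j^-).$$

For $\theta$ on rung $j$, define
$$p(a,\theta)=\begin{cases}4,&a<\alpha_j,\\ 1/(1+\kappa_j),&\alpha_j\le a<\beta_j,\\ 0,&a\ge\beta_j,\end{cases}$$
and put $p(a,\theta)=p(a,0)$ for $\theta<0$. Because $t_{j-1}=t_j+8$, we have $\beta_j<\alpha_{j-1}$. So $p$ is nonincreasing in $a$ and nondecreasing in $\theta$.

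Let $U,U'$ be independent with density $30u^2(1-u)^2$ on $[0,1]$. Define $\nu$ and $\xi_0$, both zero at zero, by
$$\nu_a(a,\theta)=\mathbb E\,p(a+\delta U,\theta-\delta U')+\frac{\delta(1+\theta)}{(1+a)^2},$$
$$\xi_0'(b)=\Pr(b+\delta U<\tfrac12)+\frac{\delta}{(1+b)^2}.$$
The last terms make the required monotonicity and concavity strict. Also $\nu_a(0,0)=1/(1+\kappa_n)+\delta<1$, $\xi'(0;2)=2+2\delta$ and $\nu_a(0,1)>4$. So Assumption 1 holds.

Call $\theta$ *regular* if it is in the crowd or on the same rung as $\theta-\delta$. The other types have mass $O(n\delta)$. For a regular type, uniformly in $a$ and $b$,
$$\mu=\int_0^a p(u,\theta)\,du+\min\{2b,1\}+O(\delta).$$
At any $R\ge0$, a regular type on rung $j$ chooses $a\ge\alpha_j-\delta$ and $b\ge\frac12-\delta$, since marginal products exceed one below these levels. Therefore
$$\mu_j^--O(\delta)\le\mu\le\mu_j^++O(\delta). \tag{2}$$
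Every type, regular or not, has $\mu\le3$.

In an equilibrium, rung $j$ is *low*, or has value 0, if all its regular types have positions within $\delta^{1/2}$ of $t_j$. It is *high*, or has value 1, if they are all within $\delta^{1/2}$ of $t_j+1$. By (2), constants have their designated values. A gate may be neither low nor high.

## Appendix B: Winning Probabilities

Fix an equilibrium, and let $W(x)$ be the probability of winning from position $x$. For a gate $i$, put
$$P_i=\frac{W(t_i+1)}{\langle B_i\rangle},\qquad G_i=\frac{W(t_i+1)-W(t_i)}{\langle B_i\rangle}.$$

Rung $i-w-o$ is said to be at *offset* $o$ from $i$. The *window* of $i$ consists of the offsets $|o|\le4k$. The window *shows* $y\in\{0,1\}^k$ if offset $4m-2$ has value $y_m$ for each $m$, and all its other rungs are low. The digit $y_1$ is the most significant.

**Lemma 2.** *For every gate $i$, whatever the states of the rungs not mentioned:*

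*(a) The winning probability is convex in $\mu$ over the positions $[t_i-1,t_i+1]$.*

*(b) We have $G_i\le P_i\le\langle1\rangle$. If offset 0 is high, then $P_i\le\langle17\rangle$. If offsets 0 and 1 are both high, then $P_i\le\langle49\rangle$.*

*(c) If offset 0 is low, then $G_i\ge\langle3\rangle$. If offset 1 is low, then $G_i\ge\langle19\rangle$.*

*(d) There are a number $\Delta\in[\langle V\rangle,\langle1\rangle]$ and a function $\omega$ on $\{0,1\}^k$, depending only on the parameters in A.1, such that*
$$|G_i-\omega(y)|\le\langle10\rangle\Delta\quad\text{whenever the window shows }y.$$
*Moreover, $\omega(y)-\omega(y')\ge\Delta$ for $y<y'$, and*
$$\langle3\rangle\le0.99\,\omega(0)\le\omega(y)\le\langle1\rangle.$$

**Proof.** *Rounding.* Move every type into its rung's zone, and exactly to the appropriate end if the rung is low or high. Regular types move by at most $\delta^{1/2}$. An irregular rival is present with probability $O(Nn\delta)$.

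Let $Y$ be the best rival score, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Since $W(x)=\mathbb E\,\Phi(D(x-Y))$, rounding changes $W$, $W'$ and $W''$ by at most $\delta^{1/3}$. This is negligible against the slack in every bound below. We therefore work with the rounded positions.

*Basic estimates.* If all positions on rungs $<j$ are at least $s+\tau$, then
$$\Pr(\text{no rival on a rung}<j\text{ scores above }s)\le4\langle8Vj\rangle. \tag{3}$$
If all positions on rungs $\ge j$ are at most $s-\tau$, then
$$\Pr(\text{all rivals are on rungs}\ge j\text{ and score at most }s)\ge\tfrac12\langle8Vj\rangle. \tag{4}$$

In a duel, both follow directly from (1). In a large field, the probability in (3) is at most $(q^j+\langle\tau^2/2\rangle)^{N-2}$, and $q^j\ge\frac12$. Inequality (4) follows from (1) and a union bound. In a large field, both remain true when one rival is left out.

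We use the Gaussian bound $\Pr(Z/D>u)\le\langle u^2/2\rangle$ for $u\ge0$. We also use $\Pr(Z/D\in I)\ge\langle\max_{u\in I}u^2/2\rangle$ for intervals $I$ of length $\tau$. Finally, expanding the square gives
$$8Vj+\tfrac12(t_j+u-x)^2=B(x)+\tfrac12(t_j+u-x-V)^2+Vu. \tag{5}$$
When $x=t_i+1$ and $j$ is at offset $o$, we have $t_j-x-V=8o-2$. Write $S=x+Z/D$ for the player's own score.

*Part (a).* The second derivative in $\mu$ has the sign of
$$XW''-W'=\mathbb E\big[D\varphi(D(Y-x))\,\big(XD^2(Y-x)-1\big)\big].$$
The integrand is at least $-2XD^2$. It is negative only within the event $Y\le t_{i-1}-1$, which has probability at most $4\langle8Vi\rangle$ by (3).

By (3) and (4), the event $t_{i-1}-1<Y\le t_{i-1}+2$ has probability at least $\frac14\langle8V(i-1)\rangle$. On this event $6\le Y-x\le11$, so the integrand is at least $\langle61\rangle$. Hence
$$XW''-W'\ge\langle8V(i-1)+62\rangle>0.$$

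*Part (b).* Let $\ell_j=t_j+1$ if rung $j$ is high, and $\ell_j=t_j$ otherwise. Given $S$, apply (3) to the first $j<n$ with $\ell_j<S+\tau$, or to $j=n$ if there is none. This gives
$$W(x)\le4\sum_{j<n}\langle8Vj\rangle\Pr(S>\ell_j-\tau)+4\langle8Vn\rangle.$$
Each term with $j\ge i$ is at most $4\langle8Vi\rangle=4\langle B_i+V+V^2/2\rangle$.

For $j<i$, apply (5) with $u=\ell_j-t_j-\tau$. At $x=t_i+1$, a high rung contributes at most $4\langle B_i+V-0.01\rangle$. Any other rung contributes at most
$$4\big\langle B_i+\tfrac12(8o-2-\tau)^2-0.01\big\rangle.$$
The quantity $\frac12(8o-2)^2$ equals 2 at $o=0$, equals 18 at $o=1$, and is at least 50 otherwise. This proves (b), with exponents $1.9$, $17.9$ and $49.9$.

At $x=t_i$ we have $B(x)=B_i+V$, so the same calculation gives
$$0\le P_i-G_i\le\langle V-1\rangle. \tag{6}$$

*Part (c).* Suppose rung $j$, at offset $o\in\{0,1\}$, is low. The player wins if the event in (4) holds with $s=t_j+\tau$ and if $S\in(t_j+\tau,t_j+2\tau]$. By (5),
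$$P_i\ge\langle\tfrac12(8o-2)^2+0.1\rangle.$$
Now use (6).

*Part (d).* Take $x=t_i+1$. Let $\chi=1$ in a large field and $\chi=2$ in a duel, and put $r_m=(16m-9)^2$. We prove two facts. First, for some function $\omega$ independent of $i$,
$$|P_i-\omega(y)|\le\langle256\chi k^2\rangle. \tag{7}$$
Second, changing digit $m$ from 0 to 1, with all other positions fixed, lowers $P_i$ by an amount in
$$\big[\langle\chi r_m+2\rangle,\ \langle\chi r_m-1\rangle\big]. \tag{8}$$

These facts suffice. By (8), the effect of each digit is more than twice the total effect of all later digits. So (7) gives the required gaps in $\omega$, with $\Delta=\langle\chi r_k+3\rangle$. The bound on $|G_i-\omega(y)|$ follows from (6) and (7). Finally, all digits together change $P_i$ by at most $\langle47\rangle$, while $\langle2.1\rangle\le P_i\le\langle1.9\rangle$ because offset 0 is low.

*Proof of (7) and (8) in a duel.* Here $W(x)$ is a sum over the rival's rung, and rung $j<n$ has probability $(1-q)\langle8Vj\rangle$. Let $\omega(y)$ be the window's contribution to $P_i$. It does not depend on $i$.

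By (5), a rung $j<i$ at offset $o$ contributes at most $\langle2(4o-1)^2\rangle$ to $P_i$. The rungs $j\ge i$ contribute at most $\langle V^2/2\rangle$ in total. This gives (7).

A digit at offset $o=4m-2$ contributes between $\langle2r_m+1\rangle$ and $\langle2r_m\rangle$ when low. It contributes at most $\langle2r_m+V\rangle$ when high. This gives (8).

*Proof of (7) in a large field.* Let $E(s)$ be the event that no rival on a rung with $t_j\ge s+\tau$ scores above $s$. For $s\ge0$, inequality (3) gives
$$\Pr(E(s))\le4\langle V(t_0-s-\tau)\rangle,$$
even with one rival left out.

Let $F$ be an event determined by $S$ and by one rival's rung and score $S'$. Completing the square in the density of $S$ gives
$$\Pr(F,\ S\ge0,\ E(S))\le4\langle B_i-0.01\rangle\,\widetilde{\Pr}(F), \tag{9}$$
where $\widetilde{\Pr}$ shifts the mean of $S$ to $x+V$. Winning implies $E(S)$. Winning with $S<0$ has probability at most $4\langle8Vn\rangle\le\langle B_i+V^2/2\rangle$, which is negligible below.

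Let the window consist of rungs $j_1,\dots,j_2$. Let $A$ be the event that no rival is on a rung $<j_1$, that $S\ge t_{j_2}$, and that $S$ beats every rival in the window. Set $\omega(y)=\Pr(A)/\langle B_i\rangle$.

This does not depend on $i$. Indeed, $8Vj_1-B_i$ does not depend on $i$, and neither do the window's positions relative to $x$. Given that no rival is on a rung $<j_1$, each rival is independently on window rung $j_1+l$ with probability $q^l(1-q)$.

The event $A$ and the event of winning can differ in three ways. Each implies $E(S)$, so (9) applies.

- The player wins with $S<t_{j_2}$. Here $\widetilde{\Pr}(S<t_{j_2})\le\langle(32k+2)^2/2\rangle$.
- He wins although some rival is on a rung $<j_1$. For that rival, $\widetilde{\Pr}(S>S')\le\langle(32k+6)^2/4\rangle$.
- The event $A$ holds, but a rival on a rung $>j_2$ beats him. For that rival, $\widetilde{\Pr}(S'>S)\le\langle(32k+9)^2/4\rangle$.

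A union bound over rivals gives (7).

*Proof of (8) in a large field.* Let the digit be rung $j$, at offset $o=4m-2$. Use the same types and noises before and after the change. The change can only turn wins into losses. A lost win requires that the player originally beat some rival on rung $j$. For that rival,
$$\widetilde{\Pr}(S>S')\le\langle(8o-2)^2/4\rangle=\langle r_m\rangle.$$
Inequality (9) gives the upper bound in (8).

For the lower bound, let $j'$ be the rung at offset $o/2$. This offset is odd, so rung $j'$ is low. Consider the event that:

- rival 1 is on rung $j$, with original score in $[t_{j'},t_{j'}+\tau]$;
- the other rivals are on rungs $\ge j'$ and score at most $t_{j'}+\tau$;
- $S\in(t_{j'}+\tau,t_{j'}+2\tau]$.

On this event the player wins before the change and loses after it. Rung $j$ has mass at least $1/(2N)$, and $t_j-t_{j'}=4o$. By (4) and (5), the event has probability at least
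$$\big\langle B_i+\tfrac12(4o-2)^2+\tfrac12(4o)^2+0.1\big\rangle=\langle B_i+r_m+1.1\rangle.$$
This proves (8) and the lemma. ∎

## Appendix C: Gates and Circuits

**Lemma 3.** *Let $0<R\le e^D$. In every equilibrium, gate $i$ is high if $RG_i-\lambda_i\ge\langle2V\rangle$, and low if $RG_i-\lambda_i\le-\langle2V\rangle$. If $RP_n\le\lambda_n/8$, then every type in the crowd chooses $a=0$.*

**Proof.** For $\mu\in[\mu_i^-,\mu_i^+]$, define
$$u(\mu)=RW(X\ln\mu)+\mu-\alpha_i-(1+\kappa_i)(\mu-\mu_i^-)-\tfrac12.$$
This function is convex by Lemma 2(a), and
$$u(\mu_i^+)-u(\mu_i^-)=\langle B_i\rangle(RG_i-\lambda_i).$$
Under either of the first two hypotheses, this difference has absolute value at least $\delta^{1/5}$.

Take a regular type's optimal efforts. Project $a$ onto $[\alpha_i,\beta_i]$ and replace $b$ by $\frac12$. Let $\bar\mu$ be the resulting output under the unsmoothed technology. By A.2, his actual output is $\bar\mu+O(\delta)$, and the replacement raises his cost by at most $2\delta$. So his payoff is at most $u(\bar\mu)+O(e^DDX\delta)$.

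The efforts $(\alpha_i,\frac12)$ and $(\beta_i,\frac12)$ secure $u(\mu_i^-)$ and $u(\mu_i^+)$, up to the same error. By convexity, $\bar\mu$ is within $O(e^DDX\delta^{4/5})$ of the better endpoint. This proves the first claim.

If $RP_n\le\lambda_n/8$, the crowd is low by the first claim. At a crowd type's chosen output, convexity gives
$$RW_\mu\le\frac{RW(t_n+1)}{\mu_n^+-\mu}\le\frac{\kappa_n}4.$$
Since $\nu_a\le1/(1+\kappa_n)+2\delta$, his marginal payoff from $a$ is negative. Hence $a=0$. ∎

### C.1 The Gates

Write the rungs from left to right in rows of length $w$. Offset 0 is then the cell directly above, and offset 1 is the cell above and to the left. For $\langle4\rangle\le R\le e^D$, Lemmas 2 and 3 give three kinds of gate.

**NOT** has price $\langle8\rangle$. It is high if the cell above is low, and low if that cell is high.

**NAND** has price $\langle24\rangle$. It is low if offsets 0 and 1 are both high. It is high if either is low, even when the other has no value.

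**A comparator** has price $r\omega(0)$, and its window shows some string $y$. Its threshold is
$$T(y)=r\,\omega(0)/\omega(y).$$
It is high if $R\ge T(y)+\Delta/4$ and low if $R\le T(y)-\Delta/4$. Indeed, in these cases $RG_i-\lambda_i$ has the appropriate sign, and its absolute value is at least
$$\omega(y)\Delta/4-e^D\langle10\rangle\Delta\ge\langle2V\rangle.$$

Finally, give the **crowd** the price $\langle4\rangle$. Lemmas 1–3 imply the following.

- **(On)** If $e^{-D}\le R\le e^D$ and the cell above the crowd is low, then the crowd is high. Its types create, so no type manipulates.
- **(Off)** If $R\le e^D$ and that cell is high, then the whole crowd manipulates. The same holds for $0<R\le\langle4\rangle$, whatever the state of that cell.

Each gate's rule depends only on specified cells in the preceding row. Values can therefore be determined row by row, and they are the same in every equilibrium.

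### C.2 Wiring

Unused cells are constants with value 1. We leave the first two rows unused, as well as a margin of $4k$ columns on each side.

A signal moves straight down through a NOT. It moves down and one column right through a NAND whose other input is a constant 1. Either step negates it. We say that a wire *carries* $v$ if it shows $v$ on even rows and $1-v$ on odd rows.

To combine two neighboring wires, move the left one until they are adjacent, and apply a NAND. If the inputs are on an even row, the new wire carries their AND. If they are on an odd row, it carries their OR. Thus any formula can be evaluated without crossings, provided that each leaf has its own wire and the wires appear in the order of the leaves.

### C.3 Reading the Prize

Let $k=d+1$, and give all comparators the same $r\in[0.9,1.1]$. By Lemma 2(d), the thresholds
$$T(0)<T(1)<\dots<T(2^k-1)$$
lie in $[0.9,1.2]$ and are at least $\Delta$ apart.

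For $h\in\{0,1\}$, let $z_h(R)$ be the largest $z<2^d$ with $T(2z+h)<R$, or 0 if there is none. Call $h$ *reliable at $R$* if $R$ is at distance at least $\Delta/4$ from every $T(2z+h)$. At every prize, at least one $h$ is reliable.

**Lemma 4.** *Fix $h$ and a literal in $d$ variables. There is an arrangement of cells, with $O(k^2)$ rows and columns, whose output wire carries the value of that literal at $z_h(R)$ whenever $h$ is reliable at $R$ and $\langle4\rangle\le R\le e^D$.*

**Proof.** Let $y_1,\dots,y_d$ be the digits of $z_h(R)$. Since $T$ is increasing, binary search gives
$$y_m=1\iff R>T(y_1\cdots y_{m-1}\,1\,0\cdots0\,h). \tag{10}$$

Use $d$ blocks, centered at columns $c_1<\dots<c_d$ spaced $12k$ apart. Block $l$ stores digit $m$ in a vertical wire in column $c_l-(4m-2)$. It shows its stored digits on rows congruent to $l$ modulo 2, and their negations on the other rows.

We proceed in rounds of $14k$ rows. Before round $m$, every block $l\ge m$ stores $y_1,\dots,y_{m-1}$. This is vacuous for $m=1$.

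In round $m$, each block $l\ge m$ uses whichever of the round's first two rows is congruent to $l$. On that row, constants fill the rest of the columns $c_l-4k,\dots,c_l+4k$, so that these columns show the string in (10). The constants do not disturb the stored digits, because a NOT depends only on the cell above it.

A comparator in column $c_l$ of the next row then takes the value $y_m$. That row is congruent to $l+1$, so the new signal has the parity required by block $l+1$.

If $l<d$, move this signal right to digit column $m$ of block $l+1$. It reaches that block after the block's reading row. It crosses no wire, because the digits already stored there lie farther right. This restores the invariant for round $m+1$.

To output digit $m$, stop after round $m$ and let the comparator signal of block $d$ descend. Shifting the whole arrangement by one row switches between carrying $y_m$ and carrying $1-y_m$. ∎

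## Appendix D: Proofs of the Main Results

**Proof of Proposition 1.** Enlarging $\mathcal R_+$ by a point if necessary, assume it is nonempty. Cover it by finitely many bounded open intervals that avoid $\mathcal R_-$ and have positive endpoints outside $\mathcal R_+\cup\mathcal R_-$. Membership in their union is a formula whose leaves are the statements $R>r$ or their negations, for these endpoints $r$.

Take $k=2$. Produce each leaf by a comparator with price $r\omega(0)$ whose window consists of constants 0. Choose the parity of its row according to the sign of the leaf. Evaluate the formula as in C.2. End the ladder with the crowd, directly below an odd row of the output wire.

Take $D$ large enough that both sets and all endpoints lie in $[e^{-D},e^D]$, and that the endpoints are more than $\Delta/4$ from both sets. Then (On) applies throughout $\mathcal R_+$, and (Off) applies throughout $\mathcal R_-$. The crowd's mean performance is $e^{1/X}+O(\delta^{1/2})$ in the first case and $1+O(\delta)$ in the second. ∎

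**Proof of Proposition 2.** Build two copies of $\Psi$ side by side, one for each $h\in\{0,1\}$. Supply every leaf with its own arrangement from Lemma 4. Combine the two outputs by a NAND with inputs on an even row, and put the crowd directly below it. The resulting $w$ and $n$ are polynomial in $d$ and $|\Psi|$. Take the least admissible $D$.

Set $R_z=T(2z+1)+\Delta/2$. Both values of $h$ are reliable at $R_z$, and $z_0(R_z)=z_1(R_z)=z$. The final NAND is therefore low if $\Psi(z)=1$ and high otherwise. Part 1 follows from (On) and (Off).

Now suppose $\Psi$ is unsatisfiable. At any $R\in[\langle4\rangle,e^D]$, some copy is reliable and outputs 0. The final NAND is then high, whatever happens in the other copy. Together with (Off) for smaller prizes, this shows that the crowd manipulates at every $R\in(0,e^D]$. Part 2 follows.

It remains to write the instance down in polynomial time. The comparator price need only approximate $\omega(0)$ within 10%. In a duel, $\omega(0)$ is a finite sum of Gaussian tail probabilities. In a large field, it is an explicit factor times the integral of an explicit nondecreasing function, bounded by one, against the density of $S$. The part beyond $x+2V$ is negligible. On a grid of mesh $1/(1000VD^2)$, the density changes by less than 1% between neighboring points. A Riemann sum with polynomially many terms therefore has the required accuracy.

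Finally, round $\delta$ and all the $\alpha_j,\beta_j,\kappa_j,q^j$ to rationals, with error at most $\delta^2$. This takes $O(D^3)$ bits per number. It changes outputs by $O(\delta)$ and reassigns types of mass $O(n\delta^2)$, which we count as irregular. The error bounds above cover both changes. ∎

**Proof of Proposition 3.** Part 1 follows from Proposition 2 and the NP-hardness of satisfiability.

For part 2, use the large-field instance of Proposition 2. If $\Psi$ is satisfiable, some prize at most 2 makes the crowd high. The crowd has mass at least $\frac12$, and each of its types gains at least $1/(2X)$ in mean performance. By Lemma 1, no type loses. Hence
$$\sup_R\Pi(R)\ge\frac N{4X}-2\ge\frac N{5X}.$$

Suppose $\Psi$ is unsatisfiable and $R\le e^D$. The crowd then gains $O(\delta)$. The remaining regular types have mass at most $\varepsilon$, and by (2) each gains at most $e/X+O(\delta)$. Irregular types contribute $O(n\delta)$. So $\Pi(R)\le3\varepsilon N/X$. For $R>e^D$, we have $\Pi(R)\le3N-R<0$.

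These bounds hold in every equilibrium. They differ by a factor of $1/(15\varepsilon)$, which exceeds any given constant when $\varepsilon$ is small enough. ∎
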